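# A Rank-Two Non-convex Landscape without Bad Local Minima for Optimal Robust Estimation of Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the estimation of a location parameter in $\mathbb R^p$ by gradient descent when a fraction $\eta$ of the samples is arbitrary. We apply the Cauchy loss to a two-dimensional linear image of the data and optimize over the linear map. The objective is smooth and unconstrained, and it has $2p$ variables. The estimate is the mean of the samples whose images fall in a single disc. For every $\eta<1/2$ and inlier covariance at most $\kappa^2I$, we prove that every local minimum gives error $O(\kappa\sqrt{\eta/(1-2\eta)})$, which is optimal and independent of $p$. Gradient descent reaches this error from almost every initialization. By comparison, the standard non-convex formulation has one variable per sample, is non-smooth, and has bad local minima once $\eta>1/3$. Two dimensions are necessary: with a one-dimensional image, every robust loss has bad local minima. When only a fraction $\alpha$ of the samples are inliers, every local minimum of a $k$-dimensional variant, $k\ge3$, gives a short list of estimates with error $\tilde O(k\kappa\alpha^{-1/2-1/k})$, and this exponent is sharp for $k$-dimensional images.**

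***Index Terms*—Robust location estimation, non-convex optimization, landscape analysis, projection pursuit, worst-case noise, breakdown point.**

## I. Introduction

Many procedures in signal processing and machine learning begin by estimating the center $\mu^\star$ of samples $x_1,\dots,x_n\in\mathbb R^p$. A single corrupted sample can move the sample mean arbitrarily far. Robust M-estimators [2] limit this effect through a slowly growing loss, often at the price of convexity. One then needs to know whether a descent method finds a good solution.

Landscape analysis addresses this question (see, e.g., [3]). For location, Yang, Zhao and Sun [1] work with worst-case noise of norm at most $\kappa$. They establish strong convexity inside a ball and one-point strong convexity outside a ball, and deduce that the minimum is unique when $\kappa$ is small. Their noise bound applies to every sample, so it allows no gross outliers. Their error bound is $\kappa$, which is of order $\sqrt p$ for standard Gaussian noise. With outliers, even the geometric median has a bias of order $\sqrt p$ [4]. This leaves open whether a smooth objective built from a classical robust loss can have both a benign landscape and the best possible robustness.

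Two lines of research achieve dimension-free error when a fraction $\eta$ of the samples is corrupted. The first designs special algorithms based on spectral filtering or semidefinite programming [4]–[8]. For inliers with covariance at most $\kappa^2I$, filtering attains error $O(\kappa\sqrt\eta/(1-2\eta))$ [9]. The optimal order $\kappa\sqrt{\eta/(1-2\eta)}$ was attained in [10] by a sum-of-squares relaxation.

The second line is the closest to this paper. It gives each sample a weight and minimizes the spectral norm of the weighted covariance over a capped simplex. Cheng, Diakonikolas, Ge and Soltanolkotabi [11] showed that the stationary points of this problem are good estimators. Zhu, Jiao and Steinhardt [9] proved that the guarantee holds exactly when $\eta<1/3$. Oliveira, Rico and Thompson [12] recently gave a quantitative description of the landscape in the same range. This formulation is constrained and non-smooth, has $n$ variables, and needs an eigenvector at each step. Its failure above $1/3$ occurs at true local minima. If the inliers sit at one point and the outliers at another, then giving the outliers their largest allowed weight is locally optimal.

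In this paper, we leave the samples unweighted and optimize over a *planar projection* of the data. The landscape again has two regions. Outside a ball, a one-point strong convexity inequality holds. Inside the ball, the estimation error at every point is controlled by the negative curvature there. It follows that every local minimum attains the optimal error, for every $\eta<1/2$ and every placement of the outliers (Theorem 7). Thus one trimming step in one plane suffices, however many directions the outliers occupy, and any local minimum supplies the plane. We also show that a line cannot replace the plane (Theorem 10), and we determine the effect of the projection dimension when outliers are the majority (Theorem 11 and Proposition 12).

Several ingredients come from earlier work. Maximizing a robust dispersion over projections is projection pursuit [13], [14], and pairwise differences are a classical way to remove the location [15]. Our objective can be viewed as a smoothed Burer–Monteiro factorization [16] of the dual semidefinite program in [7]. Averaging second-order conditions over auxiliary directions is familiar from such factorizations [17], [18]. The passage from a covariance bound to an error bound is standard [6]. The new step is the use of a loss that is subharmonic in the plane yet grows only logarithmically. All proofs are in the appendices.

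## II. Problem Formulation

The samples are $x_i=\mu^\star+\varepsilon_i$, $i=1,\dots,n$. For a nonempty index set $T$, let $\bar x_T$ and $\Sigma_T$ be the mean and covariance of $\{x_i\}_{i\in T}$, both normalized by $|T|$. With $y_{ij}=x_i-x_j$, we have

$$\sum_{i,j\in T}y_{ij}y_{ij}^\top=2|T|^2\,\Sigma_T. \tag{1}$$

For a matrix $U$ with $p$ rows, write $s_{ij}=\|U^\top y_{ij}\|^2$. We call $U^\top x_i$ the projection of $x_i$, although $U$ need not have orthonormal columns. Given $\lambda>0$, we study

$$\min_{U\in\mathbb R^{p\times2}}\quad \mathcal L(U)=\lambda\|U\|_F^2-\frac1{2n^2}\sum_{i,j=1}^n\ell(s_{ij}). \tag{2}$$

Let $c(U)\in\mathbb R^2$ be a coordinatewise median of the projections. The estimate associated with $U$ is

$$\hat\mu(U)=\bar x_{S(U)},\qquad S(U)=\{i:\|U^\top x_i-c(U)\|\le1/2\}. \tag{3}$$

We call $U$ *second-order stationary* if $\nabla\mathcal L(U)=0$ and $\nabla^2\mathcal L(U)\succeq0$. Every local minimum has this property.

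**Assumption 1.** *The loss $\ell$ is twice continuously differentiable on $[0,\infty)$, with $\ell(0)=0$. The function $w(s)=\ell'(s)+s\ell''(s)$ is non-increasing and satisfies $0\le w\le1$, $w(1)\ge1/4$ and $\int_0^\infty w\le2$.*

Table I gives two examples.

**Table I: Losses satisfying Assumption 1.**

| | $\ell(s)$ | $w(s)$ | $w(1)$ |
|---|---|---|---|
| Cauchy | $\ln(1+s)$ | $(1+s)^{-2}$ | $1/4$ |
| Quadratic-core | $s$ for $s\le1$; $\ 2\ln s+1/s$ for $s>1$ | $\min\{1,s^{-2}\}$ | $1$ |

*Remark 2.* On $\mathbb R^2$, the Laplacian of $z\mapsto\ell(\|z\|^2)$ is $4w(\|z\|^2)\ge0$. At the same time,

$$s\ell'(s)=\int_0^s w\le\min\{s,2\}, \tag{4}$$

so the influence of a distant sample tends to zero. On the line, these two properties are incompatible for a non-constant loss, because a non-negative Laplacian means convexity.

## III. Geometric Analysis

As in [1], the noise model is deterministic.

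**Assumption 3** (Worst-case Noise with Outliers)**.** *Let $\eta\in(0,1/2)$ with $\eta n$ an integer, let $\kappa>0$, and let $\tau\ge\max\{\eta,1-w(1)\}\kappa^2$. There is a set $G$ of $(1-\eta)n$ indices such that*

*(i) $\Sigma_G\preceq\kappa^2I$;*

*(ii) $\Sigma_T\succeq(\kappa^2-\tau)I$ for every nonempty $T\subseteq G$ with $|T|\ge(1-3\eta)n$.*

The samples outside $G$ are unrestricted. The basic case is $\tau=\kappa^2$, in which (ii) is vacuous. Smaller values of $\tau$ describe nearly isotropic inliers and lead to smaller errors. The bound $\|\varepsilon_i\|\le\kappa$ of [1], imposed only on $G$, implies (i). We measure the error from $\bar x_G$, the sample mean that one would use if the outliers were known.

Throughout this section, put

$$\nu_0=\frac{200\tau}{1-2\eta},\qquad \lambda_0=\kappa^2+\nu_0,\qquad \theta=1-2\eta+2\eta^2>\frac12 .$$

For $\lambda\ge\lambda_0$, put $\nu=\lambda-\kappa^2$ and $R=2\sqrt{\eta/\nu}$. Let $\gamma(U)$ be the smallest $\gamma\ge0$ such that $\nabla^2\mathcal L(U)\succeq-2\gamma I$.

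The first result needs no assumption on the data.

**Proposition 4** (Curvature Controls Covariance)**.** *Suppose Assumption 1 holds. Let $\lambda>0$ and $U\in\mathbb R^{p\times 2}$ be arbitrary. If the projections of the samples in a nonempty set $S$ have diameter at most $1$, then*

$$w(1)\,(|S|/n)^2\,\Sigma_S\preceq(\lambda+\gamma(U))\,I .$$

At a local minimum, therefore, a large group of samples that looks concentrated in the plane has bounded variance in all directions of $\mathbb R^p$. Inside the ball of radius $R$, the set $S(U)$ is such a group.

**Theorem 5** (Error Bound in the Interior)**.** *Suppose Assumptions 1 and 3 hold and $\lambda\ge\lambda_0$. Every $U$ with $\|U\|_F\le R$ satisfies $|S(U)\cap G|\ge\theta n$ and*

$$\|\hat\mu(U)-\bar x_G\|\le9\sqrt{\eta\,(\nu+\gamma(U))}.$$

Theorem 5 does not involve the gradient. Wherever the estimate is poor in this ball, the objective has a direction of strongly negative curvature. The rest of the space is covered by the inequality used for the exterior region in [1], here centered at the origin.

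**Theorem 6** (One-point Strong Convexity in the Exterior)**.** *Suppose Assumptions 1 and 3 hold and $\lambda\ge\lambda_0$. Every $U$ with $\|U\|_F\ge R$ satisfies*

$$\langle\nabla\mathcal L(U),U\rangle\ge\nu\|U\|_F^2 .$$

The two regions cover the whole space at every noise level. This gives the main result.

**Theorem 7** (No Bad Local Minimum)**.** *Suppose Assumptions 1 and 3 hold and $\lambda=\lambda_0$. Then $\mathcal L$ attains its minimum, and every second-order stationary point $U$ satisfies*

$$\|\hat\mu(U)-\bar x_G\|\le128\sqrt{\frac{\eta\,\tau}{1-2\eta}} . \tag{5}$$

*In particular, under (i) alone, the choice $\tau=\kappa^2$ gives error at most $128\,\kappa\sqrt{\eta/(1-2\eta)}$.*

The local minima need not be unique or global. Each of them is statistically optimal up to the absolute constant, by the following standard example (compare [10, Lemma 1.3]). Place fractions $\eta$, $1-2\eta$, $\eta$ of the samples at $-r$, $0$, $r$, where $r=\kappa(1-\eta)/\sqrt{\eta(1-2\eta)}$. Deleting either outer group leaves variance $\kappa^2$. The two resulting means are $\pm\kappa\sqrt{\eta/(1-2\eta)}$, and no estimator can tell which is $\bar x_G$.

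With the quadratic-core loss, (5) also gives the sharper rates known under *stability* [6]. For $\delta\ge\epsilon$, a sample is $(\epsilon,\delta)$-stable if every subset of at least $(1-\epsilon)n$ points has mean within $\delta$ of $\mu^\star$ and second moment about $\mu^\star$ within $\delta^2/\epsilon$ of $I$ in spectral norm. Let $\eta<1/6$, and replace $\eta n$ points of a $(3\eta,\delta)$-stable sample arbitrarily. The untouched points satisfy Assumption 3 with $\kappa^2=1+\delta^2/(3\eta)$ and $\tau=\delta^2/\eta$. Hence $\|\hat\mu(U)-\mu^\star\|=O(\delta)$. For standard Gaussian noise and $n\ge p$, one can take $\delta=O(\eta\sqrt{\ln(1/\eta)}+\sqrt{p/n})$ with probability $0.99$ [5], [6].

The choice of $\lambda$ does not require knowing both $\kappa$ and $\eta$. If $\kappa$ is known and $\eta\le\bar\eta<1/2$, take $\lambda=\kappa^2+200\kappa^2/(1-2\bar\eta)$. Theorems 5 and 6 then give error at most $128\kappa\sqrt{\eta/(1-2\bar\eta)}$ for the actual fraction $\eta$. If instead $\eta$ is known, $\lambda$ can be selected by counting the retained samples.

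**Corollary 8** (Unknown Noise Level)**.** *Suppose Assumptions 1 and 3 hold. Take a finite grid of positive values of $\lambda$ that meets $[\lambda_0,(1+\eta)\lambda_0]$, and any second-order stationary point $U_\lambda$ for each value. Some grid value has $|S(U_\lambda)|\ge\theta n$, and the smallest such value satisfies*

$$\|\hat\mu(U_\lambda)-\bar x_G\|\le\frac{128\sqrt{\eta\tau}}{1-2\eta}.$$

A geometric grid of ratio $1+\eta$ between crude bounds on $\lambda_0$ is sufficient. We next turn to computation. Let $\Sigma$ and $D$ be the covariance and diameter of the whole sample, and put $\beta=2(\lambda+\|\Sigma\|)$.

**Corollary 9** (Global Convergence)**.** *Let $\ell$ be a loss in Table I, suppose Assumption 3 holds, and let $\lambda=\lambda_0$.*

*(a) For any constant step size in $(0,1/\beta)$ and almost every initialization, gradient descent converges to a point satisfying (5).*

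*(b) From every initialization $U_0$, the perturbed gradient descent of [19] visits, with probability at least $1-\zeta$, a point with $\|U\|_F\le R$ and $\gamma(U)\le\nu$. This point satisfies (5) with an extra factor $\sqrt2$. The number of iterations is polynomial in $D/\sqrt\lambda$, $\sqrt\lambda\|U_0\|_F$, $1/\eta$ and $\ln(p/\zeta)$.*

Distant outliers need not slow the method. Every inlier is within $\kappa\sqrt n$ of $\bar x_G$, and hence within $2\kappa\sqrt{np}$ of the coordinatewise median of the data. Moving all farther samples to this median preserves Assumption 3 and makes $D/\sqrt\lambda\le4\sqrt{np}$. The running time is then polynomial, although our bound is weaker than the nearly linear time of the specialized filter in [8].

## IV. The Dimension of the Projection

### A. One direction is not enough

Classical projection pursuit often uses a single direction. The corresponding version of (2) is

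$$\mathcal L_1(u)=\lambda\|u\|^2-\frac1{2n^2}\sum_{i,j=1}^n h(u^\top y_{ij}),\qquad u\in\mathbb R^p,$$

where $h(t)$ plays the role of $\ell(t^2)$. No choice of robust loss or trimming rule makes this landscape benign.

**Theorem 10** (Failure in Rank One)**.** *Let $h$ be even, twice continuously differentiable and non-decreasing on $[0,\infty)$, with $h(t)=o(t^2)$ as $t\to\infty$. Let $\lambda,M>0$, and let $\eta\in(0,1/2)$ be rational. There exist a sample in $\mathbb R^2$, a set $G$ of $(1-\eta)n$ indices with $\Sigma_G\preceq I$, and a local minimum $u$ of $\mathcal L_1$ such that*

$$\Big\|\sum_i\omega_ix_i-\bar x_G\Big\|\ge M$$

*for all weights with $\sum_i\omega_i=1$ and $\omega_i=\omega_j$ whenever $u^\top x_i=u^\top x_j$.*

The theorem covers convex and redescending losses alike, including the pseudo-Huber, Cauchy, Geman–McClure, Welsch and Fair losses in [1]. Together with Theorem 7, it shows that two is the smallest dimension in which (2) can succeed.

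### B. More directions tolerate a majority of outliers

If the inliers form only a fraction $\alpha\le1/2$, a single estimate cannot be accurate, and one asks for a short list [20]. Fix a real number $b>1$ and an integer $k>2b$. For $U\in\mathbb R^{p\times k}$, define

$$\mathcal E(U)=\lambda\|U\|_F^2+\frac1{(b-1)n}\sum_{i=1}^n\ln\rho_i,\qquad \rho_i=\frac1n\sum_{j=1}^n(1+s_{ij})^{-(b-1)} .$$

As $b\downarrow1$, the second term tends to $-n^{-2}\sum_{i,j}\ln(1+s_{ij})$, so $\mathcal E$ extends the Cauchy case of (2). It attains its minimum because $\rho_i\ge1/n$.

Call an index $i$ *dense* if the closed ball of radius $2/b$ about $U^\top x_i$ contains at least $\alpha n/2$ projections. Let $J$ be any maximal set of dense indices whose balls are pairwise disjoint. Then $|J|\le2/\alpha$. The list consists of the weighted means

$$\hat\mu_l=\frac{\sum_jW_{lj}x_j}{\sum_jW_{lj}}\quad(l\in J),\qquad W_{ij}=(1+s_{ij})^{-b}.$$

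**Theorem 11** (No Bad Local Minimum with a Minority of Inliers)**.** *Let $\lambda=2b^2\kappa^2$, and let $U$ be a second-order stationary point of $\mathcal E$. For every set $G$ with $|G|\ge\alpha n$ and $\Sigma_G\preceq\kappa^2I$, some $l\in J$ satisfies*

$$\|\hat\mu_l-\bar x_G\|\le C\kappa\,b\sqrt{\frac{k}{k-2b}}\;\alpha^{-\frac12-\frac1{2b}},$$

*where $C$ is an absolute constant.*

The same projection serves all such sets $G$ at once. For any $k\ge3$, take $\Lambda=3+\ln(1/\alpha)$ and $2b=k\Lambda/(\Lambda+1)$. The error is then

$$O\big(\kappa\,k\sqrt{\ln(1/\alpha)}\;\alpha^{-1/2-1/k}\big). \tag{6}$$

Alternatively, $b=2+\ln(1/\alpha)$ and $k=\lceil4b\rceil$ give error $O(\kappa\ln(1/\alpha)/\sqrt\alpha)$. This is a logarithmic factor above the optimal order $\kappa/\sqrt\alpha$, which specialized algorithms attain [21], [22].

The weights $W_{lj}$ lie in $[0,1]$, depend only on the projection of $x_j$, and have average at least $\alpha/15$ (Appendix F). For such weights, the exponent in (6) cannot be improved, even with the best projection and infinitely many samples.

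**Proposition 12** (Sharpness of the Exponent)**.** *Let $m\ge4$ and $k\ge1$ be integers. Put $\alpha=1/m$ and $r=\alpha^{-1/2-1/k}/(720\sqrt k)$. Let $x$ follow the uniform mixture of $N(re_l,I_m)$, $l=1,\dots,m$, where $e_l$ is the $l$-th coordinate vector. For every $U\in\mathbb R^{m\times k}$, there is a component $i$ such that*

$$\left\|\frac{\mathbb E[\omega(U^\top x)\,x]}{\mathbb E[\omega(U^\top x)]}-re_i\right\|\ge\frac r2-\frac1{60}$$

*for all measurable $\omega:\mathbb R^k\to[0,1]$ with $\mathbb E[\omega(U^\top x)]\ge\alpha/15$.*

## V. Conclusion

Optimal robustness in any dimension is compatible with a smooth landscape that has no bad local minima. It suffices to apply the Cauchy loss to a planar projection and optimize the projection. The guarantee holds for worst-case data up to the breakdown point $1/2$, gradient descent attains it, and it fails if the plane is replaced by a line. We have not optimized the constants. It remains open whether gradient descent on (2) needs only polylogarithmically many iterations, and whether the logarithmic loss in Section IV-B can be removed.

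# Supplementary Materials

## Appendix A: Proof of Proposition 4

Let $H(z)=\ell(\|z\|^2)$ on $\mathbb R^2$. With $s=\|z\|^2$,

$$\nabla^2H(z)=2\ell'(s)I+4\ell''(s)zz^\top,\qquad \operatorname{tr}\nabla^2H(z)=4w(s). \tag{7}$$

Fix a unit vector $v\in\mathbb R^p$, and let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. Replacing $U$ by $U+t\,ve_a^\top$ moves $U^\top y_{ij}$ by $t\,(v^\top y_{ij})e_a$. Summing the second derivatives over $a=1,2$ and using (7), we obtain

$$\sum_{a=1}^2\nabla^2\mathcal L(U)[ve_a^\top,ve_a^\top]=4\lambda-\frac{2}{n^2}\sum_{i,j}w(s_{ij})(v^\top y_{ij})^2 .$$

The left side is at least $-4\gamma(U)$. Hence

$$\frac1{2n^2}\sum_{i,j}w(s_{ij})(v^\top y_{ij})^2\le\lambda+\gamma(U).$$

Every term is non-negative, and $w(s_{ij})\ge w(1)$ for $i,j\in S$. Keeping only these terms and applying (1) proves the claim. ∎

## Appendix B: Proof of Theorem 5

We first record two versions of the standard comparison between means and covariances.

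**Lemma 13.** *Let $\emptyset\ne T\subseteq B$ and $t=|T|/|B|$. If $\Sigma_B\preceq\sigma_+I$ and $\Sigma_T\succeq\sigma_-I$, then*

$$\|\bar x_B-\bar x_T\|^2\le\frac{1-t}{t}(\sigma_+-t\sigma_-).$$

*Proof.* The case $t=1$ is trivial. Otherwise, with $d=\bar x_B-\bar x_T$,

$$\Sigma_B=t\Sigma_T+(1-t)\Sigma_{B\setminus T}+\frac{t}{1-t}dd^\top .$$

Drop the middle term and evaluate in the direction of $d$. ∎

**Lemma 14.** *Under Assumptions 1 and 3, suppose $|S|\ge\theta n$ and $w(1)\theta^2\Sigma_S\preceq(\kappa^2+\Gamma)I$, where $\Gamma\ge\nu_0$. Put $t_0=|S\cap G|/\max\{|S|,|G|\}$. Then $t_0\ge1-2\eta$ and*

$$\|\bar x_S-\bar x_G\|\le9\sqrt{\frac{\eta\Gamma}{2t_0}} .$$

*Proof.* Let $T=S\cap G$. We have

$$|S\setminus T|\le\eta n\le2\eta|S|,\qquad |G\setminus T|\le(1-\theta)n=2\eta|G|.$$

Thus $t_0\ge1-2\eta>0$ and $|T|\ge(1-3\eta)n$. Assumption 3 gives $\Sigma_T\succeq(\kappa^2-\tau)I$. For $1-2\eta\le t\le1$, the inequality $\tau\ge\eta\kappa^2$ gives $t(\kappa^2-\tau)\ge\kappa^2-3\tau$.

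Put $\chi=w(1)\theta^2$. Then $\chi\ge1/16$ and $(1-\chi)\kappa^2\le(1-w(1)+4\eta)\kappa^2\le5\tau$. It follows that

$$\Sigma_S\preceq\frac{\kappa^2+\Gamma}{\chi}I\preceq(\kappa^2+80\tau+16\Gamma)I .$$

Apply Lemma 13 with $B=S$ and with $B=G$. In both cases $(1-t)/t\le2\eta/t_0$. Since $\Gamma\ge200\tau$,

$$\|\bar x_S-\bar x_T\|^2\le\frac{2\eta}{t_0}(83\tau+16\Gamma)\le68\,\frac{\eta\Gamma}{2t_0},\qquad 
\|\bar x_G-\bar x_T\|^2\le\frac{6\eta\tau}{t_0}\le0.06\,\frac{\eta\Gamma}{2t_0}.$$

Finally, $\sqrt{68}+\sqrt{0.06}<9$. ∎

Now let $\|U\|_F\le R$, and define

$$A=\{i\in G:\|U^\top(x_i-\bar x_G)\|>1/5\}.$$

Choose $A'\subseteq A$ with $|A'|=\min\{|A|,\eta n\}$, and put $T=G\setminus A'$. The second moment of $T$ about $\bar x_G$ dominates $\Sigma_T$. By Assumption 3,

$$\frac1n\sum_{i\in A'}(x_i-\bar x_G)(x_i-\bar x_G)^\top\preceq\frac{|G|}{n}\Sigma_G-\frac{|T|}{n}\Sigma_T\preceq(\eta\kappa^2+\tau)I\preceq2\tau I .$$

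Taking the inner product with $UU^\top$ gives

$$\frac{|A'|}{25n}\le2\tau R^2=\frac{8\tau\eta}{\nu}\le\frac{\eta(1-2\eta)}{25}.$$

In particular $|A'|<\eta n$, so $A'=A$. Therefore $|G\setminus A|\ge\big(1-\eta-\eta(1-2\eta)\big)n=\theta n$.

More than half of all projections thus lie within $1/5$ of $U^\top\bar x_G$. Each coordinate of $c(U)$ is then within $1/5$ of the corresponding coordinate of $U^\top\bar x_G$. Since $(1+\sqrt2)/5<1/2$, we have $G\setminus A\subseteq S(U)$. This proves $|S(U)\cap G|\ge\theta n$.

The projections of $S(U)$ have diameter at most $1$, so Proposition 4 gives

$$w(1)\theta^2\Sigma_{S(U)}\preceq(\kappa^2+\nu+\gamma(U))I .$$

Lemma 14 applies with $\Gamma=\nu+\gamma(U)$ and $t_0\ge\theta>1/2$, and yields the error bound. ∎

## Appendix C: Proofs of Theorems 6 and 7

Differentiating along the ray through $U$, we get

$$\langle\nabla\mathcal L(U),U\rangle=2\lambda\|U\|_F^2-\frac1{n^2}\sum_{i,j}s_{ij}\ell'(s_{ij}).$$

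By (4) and (1), the pairs in $G\times G$ contribute at most $2\operatorname{tr}(U^\top\Sigma_GU)\le2\kappa^2\|U\|_F^2$ to the last average. There are at most $2\eta n^2$ other pairs, and each has $s_{ij}\ell'(s_{ij})\le2$. Hence

$$\langle\nabla\mathcal L(U),U\rangle\ge2\nu\|U\|_F^2-4\eta .$$

The right side is at least $\nu\|U\|_F^2$ when $\|U\|_F\ge R$. This proves Theorem 6.

Consequently, $\mathcal L$ increases along every ray outside the ball of radius $R$. It therefore attains its minimum, and all stationary points lie in the ball. At a second-order stationary point, $\gamma(U)=0$. Theorem 5 bounds the error by $9\sqrt{\eta\nu_0}$, and $9\sqrt{200}<128$. This proves Theorem 7. ∎

## Appendix D: Proofs of Corollaries 8 and 9

*Corollary 8.* By Theorems 5 and 6, every grid value $\lambda\ge\lambda_0$ has $|S(U_\lambda)|\ge\theta n$. The selected value therefore exists and satisfies

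$$\lambda\le(1+\eta)\lambda_0\le\kappa^2+2\nu_0 .$$

Proposition 4 holds for every $\lambda>0$. So Lemma 14 applies to $S(U_\lambda)$ with $\Gamma=2\nu_0$ and $t_0\ge1-2\eta$. The error is at most $9\sqrt{\eta\nu_0/(1-2\eta)}$, which gives the claim. ∎

*Corollary 9.* We use three published results about a twice continuously differentiable function $f$ with $\beta$-Lipschitz gradient.

1. If $f$ is definable in an o-minimal structure, every bounded gradient descent sequence with constant step size in $(0,1/\beta)$ converges to a stationary point [23], [24].
2. For such a step size, the initializations from which gradient descent converges to a point with a negative Hessian eigenvalue form a null set [25].
3. Suppose also that $\nabla^2f$ is $L$-Lipschitz. With suitable parameters and probability at least $1-\zeta$, perturbed gradient descent visits a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{L\epsilon}\,I$ within $\tilde O(\beta(f(U_0)-\inf f)/\epsilon^2)$ iterations. The hidden factors are polylogarithmic in the dimension, $1/\zeta$ and the other parameters [19].

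By (4) and the monotonicity of $w$, we have $0\le w\le\ell'\le1$. The eigenvalues of $\nabla^2H$ in (7) are $2\ell'$ and $2(2w-\ell')$, and both lie in $[-2,2]$. With (1), this gives $\|\nabla^2\mathcal L\|\le\beta$.

For (a), the iterates are bounded because $\mathcal L$ is coercive and does not increase along them. Both losses are definable in the real exponential field, which is o-minimal. Results 1 and 2 show that, for almost every initialization, the iterates converge to a second-order stationary point. Theorem 7 applies.

For (b), rescale the data and $U$ so that $\lambda=1$. Since $\nu\ge200\eta\kappa^2$ and $\nu+\kappa^2=1$, we have $\nu\ge\eta$. By Theorem 6, $\|\nabla\mathcal L\|_F\ge\nu R\ge2\eta$ outside the ball.

For both losses, $\nabla^2H$ is continuous and has bounded derivatives off the unit circle, so it is Lipschitz. We may thus take $L=C(1+D)^3\ge1$ for an absolute constant $C$, and $\beta\le2(1+D^2)$. From (4), $0\le\ell(s)\le3\sqrt s$, which gives

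$$\mathcal L(U_0)-\inf\mathcal L\le\|U_0\|_F^2+D^2 .$$

Apply result 3 with $\epsilon=\eta^2/L$. The resulting point lies in the ball and has $\gamma(U)\le\eta\le\nu$. Theorem 5 completes the proof. ∎

## Appendix E: Proof of Theorem 10

We describe the empirical distribution as the law of a pair $(X,Y)$. All probabilities will be rational, so the law is realized by a finite sample.

Choose a rational $q\in(0,\eta/2]$, and define $\pi\in(0,1)$ by $(1-q)(1-\pi)=1-\eta$. Let $\xi$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$. The law has two parts.

- With probability $1-q$, set $X=\xi$. Independently, set $Y=M/\pi$ with probability $\pi$ and $Y=0$ otherwise. The variance of $Y$ in this part is $V_0=M^2(1-\pi)/\pi$.
- With probability $q$, set $X=r$ and $Y=M\pm\sqrt{V_1}$, with equally likely signs.

Let $G$ consist of the samples in the first part with $Y=0$. Then $|G|=(1-\eta)n$, $\Sigma_G\preceq I$, and the second coordinate of $\bar x_G$ is $0$. Also $\mathbb E[Y\mid X]=M$. If $u=(a,0)$, every weighted mean allowed in the theorem therefore has second coordinate $M$. It remains to choose $q,N,r,V_1$ so that some $(a,0)$ is a local minimum.

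Let $\xi'$ be an independent copy of $\xi$. Up to an additive constant, the restriction of $\mathcal L_1$ to the first axis is

$$f(a)=\lambda a^2-\tfrac12(1-q)^2\,\mathbb E h(a(\xi-\xi'))-q(1-q)\,\mathbb E h(a(r-\xi)).$$

Since $\mathbb E[Y\mid X]$ is constant, $\partial_2\mathcal L_1(a,0)=0$ for all $a$. Writing $I_0=\mathbb E h''(a(\xi-\xi'))$ and $I_1=\mathbb E h''(a(r-\xi))$, we have

$$\partial_2^2\mathcal L_1(a,0)=2\lambda-V_0(1-q)\big[(1-q)I_0+qI_1\big]-V_1q\big[qh''(0)+(1-q)I_1\big]. \tag{8}$$

Suppose $a$ is a local minimum of $f$ and (8) is positive. Near $(a,0)$, we then have $\mathcal L_1(u_1,u_2)\ge\mathcal L_1(u_1,0)\ge\mathcal L_1(a,0)$. It suffices to arrange these two conditions.

*Case 1: $h$ is not convex.* There is an open interval in $(0,\infty)$ on which $h''<0$. Since $h'\ge0$ there, some $t_0>0$ has $h'(t_0)>0>h''(t_0)$. Take $N=1$, so that $\xi=0$. Choose $q$ small enough that $qh''(0)+(1-q)h''(t_0)<0$, and set

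$$r=\sqrt{\frac{2\lambda t_0}{q(1-q)h'(t_0)}},\qquad a=\frac{t_0}{r}.$$

Then $f'(a)=0$ and $f''(a)>0$. For large $V_1$, (8) is positive.

*Case 2: $h$ is convex.* If $h$ is constant, $u=0$ is a minimum and we are done. Otherwise, fix $t_0>0$ with $h(t_0)>h(0)$. Take $q=\eta/2$, $V_1=0$ and $r\ge2$. For every $N$,

$$f(2t_0/r)-f(0)\le4\lambda t_0^2/r^2-q(1-q)\big(h(t_0)-h(0)\big),$$

which is negative for large $r$. The function $f$ is even, and $h(t)=o(t^2)$ makes it coercive uniformly in $N$. Hence $f$ has a global minimizer $a\in(0,a_r]$, where $a_r$ does not depend on $N$.

By convexity of $h$, the conditions $f'(a)=0$ and $f''(a)\ge0$ imply

$$2\lambda a\ge q(1-q)(r-1)h'(a),\qquad 2\lambda\ge q(1-q)(r-1)^2I_1 .$$

As $N\to\infty$, $I_0$ converges to $\int_{-1}^1h''(at)(1-|t|)\,dt$, uniformly for $a\in[0,a_r]$. This integral is at most $2h'(a)/a$. For $N$ sufficiently large in terms of $r$, we obtain

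$$I_0\le\frac{4\lambda}{q(1-q)(r-1)}+\frac1r,\qquad I_1\le\frac{2\lambda}{q(1-q)(r-1)^2}.$$

Since $V_0$ is fixed, (8) is positive for large $r$. ∎

## Appendix F: Proof of Theorem 11

Write $z_i=U^\top x_i$. Differentiating along the ray through $U$ gives

$$0=\langle\nabla\mathcal E(U),U\rangle=2\lambda\|U\|_F^2-\frac2n\sum_i\sum_j\frac{(1+s_{ij})^{-(b-1)}}{n\rho_i}\cdot\frac{s_{ij}}{1+s_{ij}} .$$

Each inner sum is at most $1$, so $\|U\|_F^2\le1/\lambda$.

Next we use the second-order condition. On $\mathbb R^k$, the function $K(z)=(1+s)^{-(b-1)}$ with $s=\|z\|^2$ satisfies

$$\operatorname{tr}\nabla^2K(z)=-2(b-1)(1+s)^{-b}\Big(k-\frac{2bs}{1+s}\Big)\le-2(b-1)(k-2b)(1+s)^{-b}.$$

Fix a unit vector $v$. Sum the second derivatives of $\mathcal E$ along $ve_a^\top$ for $a=1,\dots,k$, and use $(\ln\rho_i)''\le\rho_i''/\rho_i$. Since the sum is non-negative,

$$\frac1n\sum_i\sum_j\frac{W_{ij}}{n\rho_i}(v^\top y_{ij})^2\le\frac{k\lambda}{k-2b}. \tag{9}$$

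The average of $\|z_i-U^\top\bar x_G\|^2$ over $G$ is at most $\kappa^2/\lambda=1/(2b^2)$. By Markov's inequality, the set

$$T=\{i\in G:\|z_i-U^\top\bar x_G\|\le1/b\}$$

has $|T|\ge|G|/2\ge\alpha n/2$. Every index in $T$ is therefore dense. By maximality of $J$, the ball of such an index meets the ball of some $l\in J$. For this $l$, we have $\|z_i-z_l\|\le6/b$ for all $i\in T$.

Put $\bar W_i=n^{-1}\sum_jW_{ij}$ and $P_{ij}=W_{ij}/(n\bar W_i)$. The map $z\mapsto b\ln(1+\|z\|^2)$ is $b$-Lipschitz. Hence $\bar W_i\ge e^{-2}\alpha/2\ge\alpha/15$ for every dense $i$, and $P_{ij}\ge e^{-12}P_{lj}$ for all $i\in T$ and all $j$. Jensen's inequality gives $\rho_i\le\bar W_i^{1-1/b}$. For $i\in T$, it follows that

$$\frac{W_{ij}}{n\rho_i}\ge\bar W_i^{1/b}P_{ij}\ge c\,\alpha^{1/b}P_{lj},\qquad c=e^{-12}/15 .$$

Keep only the terms with $i\in T$ in (9), and apply Jensen's inequality to the averages over $i$ and $j$. Since $\sum_jP_{lj}x_j=\hat\mu_l$,

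$$\frac c2\,\alpha^{1+1/b}\,\big(v^\top(\bar x_T-\hat\mu_l)\big)^2\le\frac{2kb^2\kappa^2}{k-2b}.$$

This holds for every unit vector $v$. Lemma 13 with $\sigma_-=0$ gives $\|\bar x_T-\bar x_G\|\le\kappa$, and the triangle inequality finishes the proof. ∎

## Appendix G: Proof of Proposition 12

Let $\Pi$ be the orthogonal projector onto the column space of $U$. Since $\sum_l\|\Pi e_l\|^2\le k$, at least $m/2$ of the vectors $\Pi e_l$ have norm at most $\varrho=\sqrt{2k/m}$. If their smallest pairwise distance $d$ is positive, a volume comparison gives $m/2\le(1+2\varrho/d)^k\le(4\varrho/d)^k$. Thus there are $i\ne j$ such that $g=e_i-e_j$ satisfies

$$r\|\Pi g\|\le12\,r\sqrt k\,m^{-1/2-1/k}=\frac1{60}.$$

Let $a_l$ be the expectation of $\omega(U^\top x)$ under component $l$, and put $\pi_l=a_l/\sum_{l'}a_{l'}$. The laws of $\Pi x$ under components $i$ and $j$ are within $1/60$ in total variation, so $|a_i-a_j|\le1/60$. By assumption, $\sum_la_l\ge1/15$. Hence $|\pi_i-\pi_j|\le1/4$.

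Let $\hat\mu$ be the weighted mean in the statement. Within each component, $(I-\Pi)x$ is independent of $U^\top x$. Therefore $(I-\Pi)\hat\mu=r(I-\Pi)\pi$, where $\pi=(\pi_1,\dots,\pi_m)^\top$. Using $\|e_i-\pi\|\le\sqrt2$, we get

$$\langle(I-\Pi)g,\;re_i-\hat\mu\rangle=r\langle g,e_i-\pi\rangle-r\langle\Pi g,e_i-\pi\rangle\ge\frac{3r}4-\frac{\sqrt2}{60}.$$

Since $\|(I-\Pi)g\|\le\sqrt2$, it follows that $\|\hat\mu-re_i\|\ge r/2-1/60$. ∎
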